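# Entanglement outperforms unlimited PR-boxes on many-sender interference channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders on an interference channel do at least as well with unlimited PR-boxes as with entanglement, and Quek and Shor showed that they can do strictly better. We show that with many senders this order can be reversed, by an unbounded amount, on channels that simply add signals. We allow shared randomness and any number of non-signaling boxes, each with classical inputs and outputs and shared by at most $r$ senders, wired locally in any way.

Our first channel is a $K$-user Gaussian interference channel with amplitude-limited inputs, one-bit receivers and a large fixed direct gain. Entanglement gives nearly one bit per user. The sum-capacity is only $O(K^{7/8})$ with two-party boxes, and $O(K^{1-1/(200r)})$ with $r$-party boxes.

Our second channel is the standard symmetric Gaussian interference channel, with fixed power and total interference-to-signal ratio $a\in[1/K,1]$. Here $r$-party boxes improve on treating interference as noise by at most $O(ra^2)$ per user. At $a=K^{-2/3}$, entanglement adds order $K^{1/3}$ to the sum-capacity, while unlimited PR-boxes add $O(K^{-1/3})$.

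## I. Introduction

Measurements on entangled systems produce correlations that no local theory can explain [1]. In the experiment of Clauser, Horne, Shimony and Holt [2], local theories reach the value $2$ and quantum mechanics reaches $2\sqrt2$ [3]. Popescu and Rohrlich [4] observed that the value $4$ is still consistent with the impossibility of signaling. Their *PR-box* takes bits $x,y$ from two parties and returns uniformly random bits $\alpha,\beta$ subject to $\alpha\oplus\beta=xy$.

Quek and Shor [5] turned this hierarchy into one of Shannon capacities. They constructed two-sender, two-receiver channels with
$$C_{\rm classical}<C_{\rm quantum}<C_{\text{super-quantum}},$$
and suggested that any communication task helped by entanglement might be helped even more by PR-boxes. With two senders PR-boxes are never worse, since they approximate every two-party non-signaling box [6]. Quek and Shor closed by asking about noisy boxes with distillation, about Gaussian channels, and about three or more senders. This leads to our question: **do PR-boxes remain the stronger resource when many senders interfere?**

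Later work developed the link between non-local games and capacity [7–9]. Large gains over classical coding were found when receivers share the resource [10] or senders observe a channel state [11]. Those results compare assisted with unassisted coding.

Comparisons between entanglement and networks of boxes have been made for specially designed games. Barrett and Pironio [12] found five-party quantum correlations that PR-boxes cannot reproduce exactly. Chao and Reichardt [13] gave a three-party game with a gap of about 5%, and games against larger boxes with gaps that shrink with the size of the box. Further separations appear in [14–16]. Unbounded violations are known against models in which one party is cut off from the others [17], but these do not cover boxes shared by every pair.

We show that the answer is no, on channels that contain no game. On Channel I below, entanglement beats every network of two-party boxes by a factor of order at least $K^{1/8}$ in sum-capacity (Theorem 1). On Channel II, the standard Gaussian channel, we determine up to a logarithm how many senders a box must connect in order to cancel weak interference (Theorem 2). To our knowledge these are the first unbounded capacity advantages of entanglement over PR-boxes. Our Channels I and II are not those of [5].

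The main work lies in the upper bounds. Pairwise PR-boxes can produce XOR shares of *any* function of all the messages [12], so the senders' signals need not be close to independent. We show that the *sum* of the signals nevertheless behaves much like a sum of independent terms. Entangled senders, in contrast, can keep the sum small while every term carries information.

Section II sets up notation and the basic property of box networks. Sections III and IV treat the two channels, and Section V concludes. Three longer proofs are in the appendices.

## II. Notation

There are $K\ge2$ sender–receiver pairs. Sender $v$ has a uniform message $M_v$ of rate $R_v$, and the messages are independent. She uses a memoryless channel $n$ times, and receiver $v$ estimates $M_v$ from his own outputs. There is no other communication. The sum-capacity is the supremum of $\sum_vR_v$ over codes with vanishing average error.

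Logarithms are natural and $H_2$ is binary entropy. For a random vector, $\|X\|^2=\mathbb E|X|^2$. The subscript $-v$ means all senders except $v$. For channel inputs $X_v$ we write
$$T=\sum_uX_u,\qquad T_v=\sum_{u\ne v}X_u .$$
The letter $c$ denotes a positive constant that may change from line to line. It is absolute except in Section IV and Appendix C, where it depends only on the power $P$.

Randomness shared by all parties is always free. We compare three capacities.

- $C_{\rm classical}$: the senders have no further resource.
- $C_{\rm quantum}$: the senders share any $K$-party state. Each obtains her codeword by a local measurement that depends on her message.
- $C_r$, for $r\ge2$: the senders share any finite number of independent boxes, each held by at most $r$ of them.

A *box* takes an input from each holder and returns an output to each, over finite alphabets. It is non-signaling: summing over one holder's output leaves a distribution that does not depend on her input. Each sender uses her boxes one at a time. She chooses the next box, its input, and finally her codeword from her message, her randomness and her earlier outputs. Different senders may use boxes in different orders.

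Thus $C_2$ covers perfect and noisy PR-boxes with any distillation by wirings. Also $C_{\rm classical}\le C_2\le\dots\le C_K$ and $C_{\rm quantum}\le C_K$.

For upper bounds on $C_r$, we give all shared and private randomness to the receivers and condition on it. By Fano's inequality it suffices to bound $\frac1n\sum_vI(M_v;Y_v^n)$ for deterministic strategies. We may assume that every sender uses all her boxes.

Let $\tau_v$ be the *transcript* of sender $v$, consisting of her message and her box inputs and outputs. The transcripts have the law
$$\Pr(\tau)=\prod_v q_v(\tau_v)\prod_b P_b(\text{outputs of }b\mid\text{inputs of }b). \tag{1}$$
Here $q_v(\tau_v)$ is the probability of her message if $\tau_v$ follows her strategy, and zero otherwise. We call (1) an *$r$-box network*.

Sum (1) over $\tau_v$, working backwards from her last output. By non-signaling, this deletes sender $v$ and replaces each of her boxes by its marginal. Three facts follow.

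**(N1)** The transcripts can be sampled one sender at a time, in any order. Each *step* draws either a message, or one box output given the inputs and outputs already registered on that box. Let $\mathcal F_t$ denote the first $t$ steps.

**(N2)** Given $\mathcal F_t$, what remains is again an $r$-box network, with conditioned boxes. In particular, $M_v$ is independent of $\tau_{-v}$.

**(N3)** Say that a step *touches* the holders of its box, or only $v$ if it draws $M_v$. The conditional law of the transcripts of a set of senders is unchanged by a step that touches none of them. Indeed, this law involves only their own partial transcripts and boxes.

**Lemma 1 (Boxes cannot steer many senders coherently).** *In an $r$-box network, let $X_v$ be mean-zero vector-valued functions of $\tau_v$.*

*(a) For any sets $A,B$ of senders,*
$$\Big\|\sum_{v\in B}\mathbb E[X_v|\tau_A]\Big\|^2\le r\sum_{v\in B}\big\|\mathbb E[X_v|\tau_A]\big\|^2 .$$

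*(b) Split the senders into $A$ and $B$ by independent fair coins, and put*
$$Q=\sum_v\|X_v\|^2,\quad S=\sum_{u\ne v}\mathbb E\langle X_u,X_v\rangle,\quad G=\mathbb E_{A}\sum_{v\in B}\big\|\mathbb E[X_v|\tau_A]\big\|^2 .$$
*Then $-\sqrt{8rGQ}\le S\le\sqrt{8rGQ}+4rG$.*

*Proof.* (a) Sample the senders in $A$ first. By (N3), at most $r$ of the martingales $\mathbb E[X_v|\mathcal F_t]$ move at any step. Apply Cauchy–Schwarz at each step and use the orthogonality of martingale increments.

(b) Write $X_A=\sum_{v\in A}X_v$, and likewise $X_B$. Averaged over splits, $\mathbb E\langle X_A,X_B\rangle$ equals $S/4$ and $\|X_A\|^2$ equals $Q/2+S/4$. In the inner product we may replace $X_B$ by $\mathbb E[X_B|\tau_A]$. Part (a) and Cauchy–Schwarz then give $S^2\le4rG(2Q+S)$, which implies both bounds. ∎

## III. Channel I

The inputs of Channel I are $X_v\in[-1,1]$, and the outputs are
$$Y_v=\operatorname{sgn}\Big(gX_v+\sum_{u\ne v}X_u+Z_v\Big),$$
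where the $Z_v$ are independent standard Gaussians. Each receiver sees one bit, so no resource can give a sum rate above $K\log2$.

**Theorem 1 (Capacity separation for Channel I).** *For all $K\ge2$, $g\ge2$ and $r\ge2$,*
$$C_{\rm quantum}\ge K\Big(\log2-c\,\frac{\log g}{g}\Big),$$
*whereas*
$$C_2\le c\,g^2K^{7/8},\qquad C_r\le c\,g^2K^{1-1/(200r)} .$$

For a large fixed $g$, entangled senders therefore communicate at nearly the maximum rate. The rate per user with boxes tends to zero whenever $r=o(\log K)$.

### A. Capacity of Channel I with super-quantum assistance

A receiver learns almost nothing unless the total signal $T$ is small. We show that informative inputs force $T$ to have large variance, and then that $T$ is rarely small when its variance is large.

In the next two lemmas, $X_v\in[-1,1]$ is a function of $\tau_v$ in an $r$-box network, and
$$\sigma^2=\operatorname{Var}T,\qquad \Xi=\sum_v\mathbb E\operatorname{Var}(X_v|\tau_{-v}).$$

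**Lemma 2 (Unpredictable inputs do not cancel).** *If $r=2$, then $\Xi\le2\sigma^2$. For every $r$ and every integer $m\ge0$,*
$$\Xi\le\max\{2^m\sigma^2,\;Ke^{-m/(16r)}\}.$$

The first part uses a martingale version of the covariance decomposition for networks [18].

*Proof.* Let $r=2$. Sample sender $v$ first and group the increments of $\mathbb E[X_v|\mathcal F_t]$ as
$$X_v-\mathbb EX_v=X_v^0+\sum_{u\ne v}X_v^u .$$
Here $X_v^u$ collects the steps on boxes shared with $u$, and $X_v^0$ collects the steps that touch only $v$. These pieces are functions of $\tau_v$. They are orthogonal because the box used at each step is determined by the past.

Let $F$ be a function of $\tau_w$ with $w\notin\{u,v\}$. By (N3), $\mathbb E[F|\mathcal F_t]$ does not move at the steps that make up $X_v^u$, so $\mathbb E[X_v^uF]=0$. Likewise $X_v^0$ is orthogonal to every function of $\tau_w$ with $w\ne v$. Hence the only other piece that can be correlated with $X_v^u$ is $X_u^v$.

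Put $E_{uv}=X_v^u+X_u^v$. The $X_v^0$ and the $E_{uv}$ with $u<v$ are pairwise orthogonal, so
$$\sigma^2=\sum_v\|X_v^0\|^2+\sum_{u<v}\|E_{uv}\|^2 .$$
Now $\mathbb EX_v-\sum_{u\neq v}X_u^v$ is a function of $\tau_{-v}$. It predicts $X_v$ with error $X_v^0+\sum_{u\ne v}E_{uv}$. Summing the mean squared errors over $v$ gives $\Xi\le2\sigma^2$.

For general $r$, let the random set $\mathcal C$ contain each sender independently with probability $q$. Define
$$V(q)=\sum_v\mathbb E\operatorname{Var}\big(X_v\,\big|\,\tau_{(\mathcal C\cup\{v\})^c}\big),$$
so that $\Xi\le V(q)\le K$.

Condition on $\mathcal C$ and $\tau_{\mathcal C^c}$, center the remaining inputs, and apply Lemma 1(b) to the network on $\mathcal C$. Then $Q+S=\operatorname{Var}(T|\tau_{\mathcal C^c})$. The set $B$ contains each sender independently with probability $q/2$, so the law of total variance gives
$$\mathbb EQ=qV(q),\qquad \mathbb EG=\tfrac q2\big(V(q)-V(q/2)\big).$$
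By Cauchy–Schwarz,
$$\sigma^2\ge\mathbb E(Q+S)\ge q\Big(V(q)-2\sqrt{rV(q)\,[V(q)-V(q/2)]}\Big).$$
For each $q$, therefore, either $V(q)\le2\sigma^2/q$ or $V(q/2)\le(1-\frac1{16r})V(q)$.

Apply this at $q=1,\frac12,\dots,2^{-(m-1)}$. If the first alternative ever holds, then $\Xi\le2^m\sigma^2$. Otherwise $\Xi\le V(2^{-m})\le Ke^{-m/(16r)}$. ∎

Large variance is not enough by itself, since $T$ might vanish half of the time. The next lemma, proved in Appendix A, rules this out.

**Lemma 3 (Central limit theorem for box networks).** *If $\sigma>0$ and $\Phi$ is the standard normal distribution function, then*
$$\sup_x\big|\Pr(T-\mathbb ET\le\sigma x)-\Phi(x)\big|\le c\Big(\frac{r^3K^{9/8}}{\sigma^4}\Big)^{1/5}.$$

*Proof of the upper bounds in Theorem 1.* The message $M_v$ is independent of $\tau_{-v}$. Given $\tau_{-v}$, the channel from sender $v$ to receiver $v$ acts independently on each symbol. Hence
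$$I(M_v;Y_v^n)\le I(M_v;Y_v^n|\tau_{-v})\le\sum_{i=1}^nI(X_{v,i};Y_{v,i}|\tau_{-v}).$$
Fix $i$ and drop it from the notation. It suffices to bound $\mathcal I=\sum_vI(X_v;Y_v|\tau_{-v})$.

*Case 1: $\sigma^2\le K^{7/8}$.* Remove the quantizer and use the capacity of the Gaussian channel to get $\mathcal I\le g^2\Xi/2$. For $r=2$, Lemma 2 gives $\mathcal I\le g^2K^{7/8}$. For general $r$, take $m=\lceil(\log_2K)/16\rceil$ to get
$$\Xi\le\max\{2K^{15/16},\,K^{1-1/(200r)}\}\le 2K^{1-1/(200r)}.$$

*Case 2: $\sigma^2>K^{7/8}$.* Put $w=g+2\sqrt{\log K}$. Given any $\tau_{-v}$ with $|T_v|>w$, we have $Y_v=\operatorname{sgn}T_v$ except with probability at most $K^{-2}$. Also, $|T_v|\le w$ implies $|T|\le w+1$. Therefore
$$\mathcal I\le\sum_vH(Y_v|\tau_{-v})\le K\Pr(|T|\le w+1)+KH_2(K^{-2}).$$
By Lemma 3, the probability is at most $(w+1)/\sigma+crK^{-1/8}$. Thus $\mathcal I\le c(g+r)K^{7/8}$.

This proves the bound on $C_2$, and the bound on $C_r$ for $r\le\log K$. For larger $r$, the bound on $C_r$ follows from $C_r\le K\log2$. ∎

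### B. Capacity of Channel I with quantum assistance

Entangled senders can draw their inputs from a correlated distribution. The cost is small if each input is nearly independent of the rest.

**Lemma 4 (Correlated inputs from entanglement).** *Consider a memoryless interference channel and a joint input distribution $p$ on alphabets of size at most $d$. Suppose $I(X_v;X_{-v})\le\epsilon\le\frac12$ for all $v$. Then entangled senders achieve all positive rates with*
$$R_v<I(X_v;Y_v)-H_2(\epsilon)-\epsilon\log d .$$
*The code meets a power constraint $P$ if $\mathbb EX_v^2<P$ for all $v$. If $p$ is a product over groups of senders, entanglement is needed only within groups.*

The proof, in Appendix B, combines standard tools. It follows the ideas of measurement compression [19] and of coding through random binning [20].

*Proof of the lower bound in Theorem 1.* On $\{\pm1\}^K$ take $p(x)\propto e^{-T^2/(2g)}$. Each $X_v$ is uniform by symmetry.

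The law of $T$ is the discrete Gaussian with weights $e^{-t^2/(2g)}$ on $K+2\mathbb Z$, reweighted by a binomial coefficient that decreases in $|t|$. Such a reweighting cannot increase the second moment. Hence $\mathbb ET^2\le cg$ and $\mathbb ET_v^2\le cg$.

We have $\mathbb E[X_v|X_{-v}]=-\tanh(T_v/g)$. Bounding relative entropy by $\chi^2$-divergence gives
$$I(X_v;X_{-v})\le\mathbb E\tanh^2(T_v/g)\le c/g .$$
Moreover,
$$\Pr(Y_v\ne X_v)\le\Pr(|T_v+Z_v|\ge g)\le c/g .$$
For large $g$, Fano's inequality and Lemma 4 give each user the rate $\log2-c(\log g)/g$. Increasing $c$ covers the remaining $g\ge2$. ∎

## IV. Channel II

We now remove the quantizer and the amplitude limit. Channel II is the standard symmetric Gaussian interference channel
$$Y_v=X_v+\eta\sum_{u\ne v}X_u+Z_v ,$$
where $\eta>0$ and every codeword satisfies $|X_v^n|^2\le nP$. The total interference-to-signal ratio is $a=(K-1)\eta^2$. Define
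$$R_{\rm noise}=\tfrac12\log\Big(1+\frac P{1+aP}\Big),\qquad R_{\rm free}=\tfrac12\log(1+P).$$

Classical senders achieve $R_{\rm noise}$ by treating interference as noise [21]. Revealing $\tau_{-v}$ to receiver $v$ shows that no box network gives a user more than $R_{\rm free}$. The loss to interference is
$$R_{\rm free}-R_{\rm noise}=\tfrac12\log\Big(1+\frac{aP^2}{1+P+aP}\Big), \tag{2}$$
which is of order $a$ for fixed $P$ and $a\le1$.

**Theorem 2 (Capacities of Channel II).** *Fix $P>0$, and let $K\ge2$ and $1/K\le a\le1$. For every $r\ge2$,*
$$C_r\le K\big(R_{\rm noise}+c\,ra^2\big). \tag{3}$$
*If $r$ divides $K$, entanglement within disjoint groups of $r$ senders gives*
$$\min\{C_{\rm quantum},C_r\}\ge K\Big(R_{\rm free}-c\sqrt{\frac{a\log K}{r}}\Big). \tag{4}$$

### A. Super-quantum and entanglement-assisted capacities of Channel II

The upper bound (3) is proved in Appendix C. The idea is that a codeword of nearly maximal rate must be nearly unpredictable to the other senders. By Lemma 1, the interference then keeps almost all its power. A second inequality shows that the interference is too spread out for the receiver to estimate and subtract.

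*Proof of (4).* Put $\kappa=\sqrt{\log K/(ar)}$ and $\theta=a\kappa=\sqrt{a\log K/r}$. If $\kappa\ge1$, then (2) shows that $R_{\rm noise}$ suffices. So assume $\kappa<1$. By increasing $c$, we may also assume that $\theta$ is small. Note that $\kappa r>1$ and $\eta+1/K\le c\theta$.

Give each group an independent centered Gaussian vector with covariance
$$P'\Big(I-\frac{1-\kappa}{r}\mathbf 1\mathbf 1^{\mathsf T}\Big),$$
where $P'\le2P$ is chosen so that each $X_v$ has variance $P$. The inverse covariance is $(I+\frac{1/\kappa-1}{r}\mathbf 1\mathbf 1^{\mathsf T})/P'$. Hence
$$\operatorname{Var}T\le2P\kappa K,\qquad|\mathbb EX_vT_v|\le P,\qquad I(X_v;X_{-v})\le\epsilon:=\frac1{2\kappa r}.$$

To obtain the channel input $\hat X_v$, clip $X_v$ at $\pm\sqrt PK^2$ and round toward zero to a multiple of $\sqrt PK^{-2}$. Then $\mathbb E\hat X_v^2<P$ and $\|X_v-\hat X_v\|\le cK^{-2}$. The alphabet has size $d\le2K^4+1$.

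The resulting output satisfies $\mathbb EX_vY_v\ge P-c\theta$ and $\mathbb EY_v^2\le1+P+c\theta$. Since $X_v$ is Gaussian, linear estimation gives $I(X_v;Y_v)\ge R_{\rm free}-c\theta$. Furthermore,
$$I(X_v;Y_v)-I(\hat X_v;Y_v)\le I(X_v;X_{-v}|\hat X_v)\le\epsilon .$$
Finally, $I(\hat X_v;\hat X_{-v})\le\epsilon$, and since $\epsilon\ge1/(2K)$,
$$\epsilon+H_2(\epsilon)+\epsilon\log d\le \frac{c\log K}{\kappa r}=c\theta .$$

Lemma 4 now gives the claimed rate. Each group's state and measurements form a box with $r$ holders, so the bound applies to $C_r$ as well. ∎

### B. Capacity separations for Channel II

Comparing Theorem 2 with (2), $r$-party boxes recover at most a fraction $c\,ra$ of the loss to interference. When $r$ divides $K$, they recover all but a fraction $c\sqrt{\log K/(ra)}$. Thus **the box size needed to cancel interference of strength $a$ is $1/a$, up to a factor of order $\log K$.**

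**Corollary 1.** *Fix $P>0$ and let $K\to\infty$.*

1. *For fixed $r$ and sufficiently small fixed $a$, we have $C_{\rm quantum}-C_r=\Theta(K)$.*
2. *For $a=K^{-2/3}$,*
$$C_2-C_{\rm classical}=O(K^{-1/3}),\qquad C_{\rm quantum}-C_{\rm classical}=\Theta(K^{1/3}).$$
3. *For $a=(\log K)^2/K$ and $r=o(K/\log^2K)$, we have $C_r<C_{\rm quantum}$ for all large $K$.*

*Proof.* Use (2), (3), and (4) with a single group of size $K$, together with $KR_{\rm noise}\le C_{\rm classical}\le C_2$ and $C_{\rm quantum}\le KR_{\rm free}$. ∎

## V. Discussion and conclusion

We have proved two reversals of the two-sender hierarchy.

- **Channel I:** for large fixed $g$, entanglement beats unlimited boxes of any fixed size by a factor polynomial in $K$.
- **Channel II:** for $(\log K)/K\ll a\ll1/r$, entanglement recovers almost all of the loss to interference, and $r$-party boxes recover almost none.

Since the bounds hold for perfect boxes under all wirings, no distillation of noisy boxes can evade them. On these channels, the number of senders that a resource connects matters more than its CHSH value.

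Several questions remain. We do not know the true exponent of $C_2$ on Channel I. On Channel II we have proved an unbounded difference of capacities, but not an unbounded ratio; such a ratio would have to come from the regime $a\gg1$. Our upper bounds concern boxes with classical inputs, and do not cover joint measurements on halves of several entangled pairs. Finally, our entangled codes use noiseless states and collective operations over long blocks, and simpler codes would be of interest.

## Appendix A: Proof of Lemma 3

We use two published results.

- **Heyde–Brown [22].** If $d_1,\dots,d_N$ are martingale differences with finite fourth moments and $\sigma^2=\sum_t\mathbb Ed_t^2>0$, then
$$\sup_x\Big|\Pr\Big(\sum_td_t\le\sigma x\Big)-\Phi(x)\Big|\le c\left(\frac{\sum_t\mathbb Ed_t^4+\operatorname{Var}\sum_td_t^2}{\sigma^4}\right)^{1/5}.$$
- **Burkholder [23].** For martingale differences, $\mathbb E(\sum_td_t^2)^8\le c\,\mathbb E(\sum_td_t)^{16}$.

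Fix an order of the senders. For a random variable $F$, write $\Delta_tF=\mathbb E[F|\mathcal F_t]-\mathbb E[F|\mathcal F_{t-1}]$. We apply the first result with $d_t=\Delta_tT$. By (N3), $|d_t|\le2r$. Lemma 1(a) gives $\sigma^2\le rK$, so $\sum_t\mathbb Ed_t^4\le4r^3K$.

It remains to bound the variance of $U=\sum_td_t^2$. Put
$$U_{wz}=\sum_t\Delta_tX_w\,\Delta_tX_z,\qquad U_w=\sum_zU_{wz}=\sum_t(\Delta_tX_w)\,d_t ,$$
so that $U=\sum_{w,z}U_{wz}$. We have
$$\mathbb E[U_{wz}|\mathcal F_t]=\sum_{s\le t}\Delta_sX_w\,\Delta_sX_z+\operatorname{Cov}(X_w,X_z|\mathcal F_t).$$
By (N3), this does not move at a step that touches neither $w$ nor $z$. If step $t$ touches the set $\mathcal S_t$, it follows that
$$\Delta_tU=2\sum_{w\in\mathcal S_t}\Delta_tU_w-\sum_{w,z\in\mathcal S_t}\Delta_tU_{wz}.$$
Square this, use $|\mathcal S_t|\le r$, and sum over $t$:
$$\operatorname{Var}U\le8r\sum_w\mathbb EU_w^2+2r^2\sum_{w,z}\mathbb EU_{wz}^2 . \tag{5}$$

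Since $\Delta_tX_w=0$ unless $w\in\mathcal S_t$, Cauchy–Schwarz gives
$$U_w^2\le U_{ww}\sum_{t:\,w\in\mathcal S_t}d_t^2,\qquad U_{wz}^2\le U_{ww}\sum_{t:\,w\in\mathcal S_t}(\Delta_tX_z)^2 .$$
Let $U_*=\max_wU_{ww}$. Each step is counted for at most $r$ values of $w$, and $U\le r\sum_zU_{zz}$. Hence
$$\sum_wU_w^2\le r^2U_*\sum_zU_{zz},\qquad\sum_{w,z}U_{wz}^2\le rU_*\sum_zU_{zz}.$$

Burkholder's inequality gives $\mathbb EU_{zz}^8\le c$, and so $\mathbb EU_*^8\le cK$. By Hölder's inequality, $\mathbb E[U_*U_{zz}]\le cK^{1/8}$. Substituting into (5) gives $\operatorname{Var}U\le cr^3K^{9/8}$, which proves the lemma. ∎

## Appendix B: The entanglement-assisted code of Lemma 4

The senders share $|\Psi\rangle=|\psi\rangle^{\otimes n}$, where
$$|\psi\rangle=\sum_x\sqrt{p(x)}\,|x_1\rangle\cdots|x_K\rangle .$$
This state is a product over groups whenever $p$ is. Let $\rho_v$ be the reduced state of register $v$ in $|\psi\rangle$, and let $B_v$ denote the other registers.

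By Jensen's inequality, the overlap of $|\psi\rangle$ with the product state with amplitudes $\sqrt{p(x_v)p(x_{-v})}$ is at least $e^{-\epsilon/2}$. So $\rho_v$ has an eigenvalue of at least $1-\epsilon$, and its von Neumann entropy satisfies
$$H(\rho_v)\le H_2(\epsilon)+\epsilon\log d .$$
Measuring $X_v$ leaves $B_v$ in a pure state, so $H(X_v|B_v)=H(X_v)-H(\rho_v)$. We can therefore choose $R_v'>H(X_v|Y_v)$ with $R_v+R'_v<H(X_v|B_v)$.

Assign to each string $x_v^n$ an independent uniform label $\ell=(m,f)$, where $m$ has rate $R_v$ and $f$ has rate $R'_v$. Let $L$ be the number of labels. On average over this assignment, two statements hold as $n\to\infty$.

1. Since $R_v'>H(X_v|Y_v)$, the string $X_v^n$ can be recovered from $f$ and $Y_v^n$ with vanishing error. This is Slepian–Wolf coding [24].
2. Since $R_v+R_v'<H(X_v|B_v)$, the joint state of the label and $B_v^n$ approaches $(I/L)\otimes\rho_{B_v^n}$ in trace distance. This is privacy amplification [25].

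Fix assignments for which both statements hold.

Let $\Pi_\ell$ project sender $v$'s registers onto the strings with label $\ell$. Let $\omega_\ell$ be the unnormalized state of $B_v^n$ in $\Pi_\ell|\Psi\rangle$. With $F(\omega,\rho)=\|\sqrt\omega\sqrt\rho\|_1$, statement 2 implies
$$L^{-1/2}\sum_\ell F(\omega_\ell,\rho_{B_v^n})\to1 .$$
By Uhlmann's theorem [26], there is a unitary $W_\ell$ on her registers with $\langle\Psi|\Pi_\ell W_\ell|\Psi\rangle=F(\omega_\ell,\rho_{B_v^n})$. The two local isometries
$$\mathcal P_v=\sum_\ell|\ell\rangle\otimes\Pi_\ell,\qquad\mathcal W_v=L^{-1/2}\sum_\ell|\ell\rangle\otimes W_\ell$$
thus satisfy $(\mathcal P_v-\mathcal W_v)|\Psi\rangle\to0$ in norm. Replacing one sender's isometry at a time gives
$$\Big(\bigotimes_v\mathcal P_v-\bigotimes_v\mathcal W_v\Big)|\Psi\rangle\to0 . \tag{6}$$

In the code, each $f_v$ is uniform and known to both sender $v$ and receiver $v$. The sender applies $W_{(M_v,f_v)}$, measures her registers, and transmits the outcome.

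By (6), the joint law of labels and codewords is within $o(1)$ in total variation of an ideal one. In the ideal law, the inputs are i.i.d. with law $p$ and each label is that of its codeword. By statement 1, receiver $v$ recovers $X_v^n$, and hence $M_v$, with vanishing error.

A sender whose outcome violates the power constraint sends zero instead. This has vanishing probability by the law of large numbers. ∎

## Appendix C: A proof of the upper bound for Channel II

We first need a form of Finner's inequality [27]. Renou et al. [28] proved it for the triangle network of two-party boxes. Our proof uses a chain rule along wirings, in the spirit of Beigi and Gohari [29].

**Lemma 5 (Finner's inequality for box networks).** *In an $r$-box network, positive functions $f_v(\tau_v)$ satisfy*
$$\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^r)^{1/r}.$$

*Proof.* Let $\pi$ be the law (1) and let $\nu\propto\pi\prod_vf_v$. Denote their marginals on $\tau_v$ by $\pi_v$ and $\nu_v$.

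Fix an order of the senders and expand the relative entropy $D(\nu\|\pi)$ by the chain rule along the steps. Group the terms as $\sum_{v,b}d(v,b)$, where $b$ is the box that $v$ uses at the step, or her message draw. All terms are nonnegative. In the same way write $D(\nu_v\|\pi_v)=\sum_bd_0(v,b)$, where now we condition only on her own past.

Suppose $v$ precedes the other holders of $b$, or $b$ is her message draw. Under $\pi$, the law of that step then depends only on her own past. Convexity of relative entropy gives $d(v,b)\ge d_0(v,b)$. For a uniformly random order this case has probability at least $1/r$. Hence
$$D(\nu\|\pi)\ge\frac1r\sum_vD(\nu_v\|\pi_v).$$
The variational formula for relative entropy now gives
$$\log\mathbb E_\pi\prod_vf_v=\sum_v\mathbb E_\nu\log f_v-D(\nu\|\pi)\le\frac1r\sum_v\log\mathbb E_\pi f_v^r .\qquad∎$$

We also use two published results.

- **Talagrand [30].** If $\gamma=\mathcal N(0,s^2I_n)$, any law $\mu$ has a coupling with $\gamma$ whose mean squared distance is at most $2s^2D(\mu\|\gamma)$. In particular, the squared length of the mean of $\mu$ obeys the same bound. This inequality was applied to interference channels by Polyanskiy and Wu [31].
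- **Guo–Shamai–Verdú [32].** If $X$ has finite second moment and $Z$ is an independent standard Gaussian vector, then
$$I(X;\eta X+Z)=\frac12\int_0^{\eta^2}\big\|X-\mathbb E[X|\sqrt tX+Z]\big\|^2dt .$$
The integrand is nonincreasing in $t$.

*Proof of (3).* We may assume $ra\le c_0$ for a small constant $c_0\le1/8$ depending on $P$. Otherwise (3) follows from (2) and $C_r\le KR_{\rm free}$.

From now on $X_v,Y_v,Z_v,T_v$ are vectors of length $n$. Subtracting constants changes no mutual information, so assume $\mathbb EX_v=0$. Put $N=Kn$, and define $Q\le NP$ and $S$ as in Lemma 1.

Let $s^2=1+P+aP$ and $\gamma=\mathcal N(0,s^2I_n)$. Write $V_v=\eta T_v+Z_v$ for the disturbance at receiver $v$. Define
$$\delta_v=D(P_{Y_v}\|\gamma)+I(\tau_v;Y_v|M_v),\qquad J_v=I(\tau_{-v};V_v|\tau_v),$$
and let $\delta=\sum_v\delta_v$ and $J=\sum_vJ_v$. In terms of differential entropy,
$$I(M_v;Y_v)=h(Y_v)-h(Z_v)-J_v-I(\tau_v;Y_v|M_v).$$
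Expressing $h(Y_v)$ through $D(P_{Y_v}\|\gamma)$ and summing gives the identity
$$\sum_vI(M_v;Y_v)=N\log s+\frac{\sum_v\|Y_v\|^2-Ns^2}{2s^2}-J-\delta . \tag{7}$$

**Step 1: the codewords are nearly unpredictable.** Given all transcripts, draw $\tilde Y_v$ from the law of $Y_v$ given $\tau_v$ alone. Since $M_v$ is independent of $\tau_{-v}$,
$$I(\tau_{-v};\tilde Y_v)\le I(\tau_{-v};\tilde Y_v|M_v)\le I(\tau_v;Y_v|M_v).$$
Consequently
$$\mathbb E\,D(P_{\tilde Y_v|\tau_{-v}}\|\gamma)\le\delta_v . \tag{8}$$

We have $\mathbb E[\tilde Y_v|\tau]=X_v+e_v$, where $e_v=\eta\,\mathbb E[T_v|\tau_v]$. Put $\beta=\sum_v\|\mathbb E[X_v|\tau_{-v}]\|^2$. Lemma 1(a) with $A=\{v\}$, together with $K\eta^2\le2a$, gives
$$\|\mathbb E[T_v|\tau_v]\|^2\le r\beta,\qquad\sum_v\|e_v\|^2\le2ra\beta . \tag{9}$$

By (8) and Talagrand's inequality, $\|\mathbb E[X_v+e_v|\tau_{-v}]\|^2\le2s^2\delta_v$. Hence $\beta\le4s^2\delta+4ra\beta$. Since $ra\le1/8$,
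$$\beta\le8s^2\delta,\qquad\sum_v\|e_v\|^2\le2s^2\delta . \tag{10}$$

**Step 2: the interference keeps its power.** In Lemma 1(b) we have $G\le\beta$, so
$$|S|\le c\big(\sqrt{r\delta N}+r\delta\big). \tag{11}$$
Let $W=\eta^2\sum_v\|T_v\|^2$. Expanding the squares gives $W=aQ+(K-2)\eta^2S$. Thus
$$|W-aQ|\le a|S|,\qquad\sum_v\|Y_v\|^2=N+Q+2\eta S+W. \tag{12}$$

**Step 3: the receiver cannot estimate the interference.** Fix $v$. For $u\ne v$, (8) and convexity give $\mathbb E\,D(P_{\tilde Y_u|\tau_v}\|\gamma)\le\delta_u$. Use Talagrand's coupling to draw a vector $\Gamma_u$ given $(\tilde Y_u,\tau_v)$. Then $\Gamma_u$ has law $\gamma$ given $\tau_v$, and $\|\tilde Y_u-\Gamma_u\|^2\le2s^2\delta_u$.

Put $F_u=\mathbb E[\Gamma_u|\tau_u,\tau_v]$ and $F=\sum_{u\ne v}F_u$. Given $\tau_v$, each $F_u$ is a mean-zero function of $\tau_u$. Jensen's inequality gives, for all $z\in\mathbb R^n$,
$$\mathbb E[e^{\langle z,F_u\rangle}|\tau_v]\le e^{s^2|z|^2/2},\qquad\|X_u+e_u-F_u\|^2\le2s^2\delta_u .$$
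With (10), the second bound implies $\sum_{u\ne v}\|X_u-F_u\|^2\le8s^2\delta$.

Given $\tau_v$, the other senders form an $r$-box network. Bound the conditional mean of $T_v-F$ by (9), and its conditional variance by Lemma 1(a) with $A$ the set of all other senders. This gives
$$\|T_v-F\|^2\le r\beta+8rs^2\delta\le16rs^2\delta . \tag{13}$$

In the same network, Lemma 5 gives
$$\mathbb E[e^{\langle z,F\rangle}|\tau_v]\le e^{r(K-1)s^2|z|^2/2}.$$
Apply the variational formula for relative entropy to the law of $\tau_{-v}$ given $(V_v,\tau_v)$. Optimizing over $z$ and then averaging yields
$$\|\mathbb E[F|V_v,\tau_v]\|^2\le2r(K-1)s^2J_v . \tag{14}$$
Let $\hat T_v=\mathbb E[T_v|V_v,\tau_v]$. From (13) and (14),
$$\eta^2\sum_v\|\hat T_v\|^2\le c\,ra\,(J+\delta).$$

Since $J_v=I(T_v;V_v|\tau_v)$, the Guo–Shamai–Verdú formula, applied given $\tau_v$, gives
$$\tfrac{\eta^2}2\big(\|T_v\|^2-\|\hat T_v\|^2\big)\le J_v\le\tfrac{\eta^2}2\|T_v\|^2 .$$
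Summing over $v$,
$$J\ge\frac W2-c\,ra\,(W+\delta). \tag{15}$$

**Step 4: conclusion.** Because $a\ge1/K$, we have $\eta\le2a$. Substituting (12) and (15) into (7),
$$\sum_vI(M_v;Y_v)\le N\log s+\frac{(1+a)(Q-NP)}{2s^2}-\frac{aQ}2+c\big(a|S|+ra^2N+ra\delta\big)-\delta .$$

For small $c_0$ we have $(1+a)/s^2\ge a$. The sum of the first three terms is then largest at $Q=NP$, where it equals
$$N\big(\log s-aP/2\big)\le NR_{\rm noise}.$$
By (11), the remaining terms are at most
$$c\big(a\sqrt{r\delta N}+ra^2N+ra\delta\big)-\delta .$$
Choose $c_0$ so that $c\,ra\le\frac12$, and use $ca\sqrt{r\delta N}\le\frac12\delta+\frac12c^2ra^2N$. The terms in $\delta$ then sum to at most zero, and
$$\sum_vI(M_v;Y_v)\le Kn\big(R_{\rm noise}+c\,ra^2\big).\qquad∎$$
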